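# More on reduced meets: no effective first-order syntax on finitary argumentation frameworks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan, Zhu and Zhang derive several metatheorems on infinite abstract argumentation frameworks (AAFs) from one property of a semantics: closure under reduced meets modulo ultrafilters. They ask which semantics have this property, and give a first-order fragment $FS(\Omega)$ whose sentences guarantee it. This paper determines how far that guarantee can be turned into a characterization. First, on elementary classes of AAFs, such as those with a fixed bound on the number of attackers, the fragment defines every closed first-order semantics once formulas about the attack relation alone are admitted as atoms. Second, this fails on finitary AAFs and on AAFs that are both finitary and co-finitary, and on these classes no effective replacement exists. Every recursively enumerable, indeed every $\Sigma^1_1$, set of sentences that each guarantee closure misses a closed semantics defined by a single sentence, even if infinitely many of its members may be used together. The bound is optimal, since the set of all sentences guaranteeing closure is $\Pi^1_1$-complete. Third, we drop effectivity and allow every formula that can be built step by step without losing closure. These formulas express every sentence guaranteeing closure on AAFs that are both finitary and co-finitary, but not on finitary AAFs.

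## 1. Introduction

Properties of Dung's semantics [1] that are obvious for finite AAFs may fail for infinite ones. Semi-stable extensions, for instance, need not exist [4], although they do exist in finitary AAFs [5, 6]. Tan, Zhu and Zhang [2] give a uniform explanation of such positive results. If a semantics is closed under *reduced meets modulo ultrafilters*, then extensibility is compact and every extension lies below a maximal one. On finitary AAFs, range-maximal extensions also exist whenever extensions do.

Section 7 of [2] therefore asks which semantics are closed under reduced meets, and gives a partial answer. For a class $\Omega$ of AAFs, every semantics definable in a first-order fragment $FS(\Omega)$ is closed [2, Theorem 19]. On finitary AAFs, this covers the graded conflict-free, admissible, complete and stable semantics of [3]. The only obstacle to a converse suggested in [2] is that a closed semantics, such as the grounded one, need not be first-order. The question left over is whether $FS(\Omega)$, or some improvement of it, captures the closed semantics that *are* first-order.

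**Paper contribution and related work.** Call a set of sentences *sound* if each member defines a closed semantics, and *complete* if every sentence defining a closed semantics is equivalent to one of its subsets. Let $FS^+(\Omega)$ be $FS(\Omega)$ with all formulas about the attack relation admitted as atoms. Our results are as follows.

- **(I)** On every elementary class of AAFs, $FS^+(\Omega)$ is sound and complete, and a decidable part of it suffices (Theorem 1).
- **(II)** On finitary AAFs, and on AAFs that are both finitary and co-finitary, no $\Sigma^1_1$ set of sentences is sound and complete (Theorem 2). This is the main result. The missed semantics selects the stable extensions containing an argument that attacks nothing, subject to a first-order condition on the AAF. The bound cannot be raised to $\Pi^1_1$ (Corollary 1), and $FS^+(\Omega)$ is itself incomplete on these classes (Proposition 1).
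- **(III)** The rule for $\exists$ in $FS(\Omega)$ has a semantic side condition, so one might try to weaken that condition instead. We consider the weakest possible one, namely that each construction step yields a closed formula. The resulting fragment is complete on AAFs that are both finitary and co-finitary (Theorem 3). On finitary AAFs it misses a first-order semantics that always selects exactly one admissible set (Theorem 4).

The closest earlier result is [2, Theorem 19]; we know of no earlier converse to it or lower bound for it. Andrews and San Mauro [7] represent extensions of computably finitary AAFs as paths through finitely branching trees and classify reasoning problems. There the semantics is fixed and the AAF varies, whereas we range over definitions of semantics.

In finite model theory, failures of preservation theorems go back to Tait [8]. Dawar and Sankaran [9] show that no level of quantifier alternation captures preservation under extensions in the finite, and Lopez [10] relates preservation to locality. We take the notion of an effective syntax for a semantic property from Stolboushkin and Taitslin [11]. These results do not transfer to our question, since every semantics is closed on finite AAFs. The proof of (I) uses standard amalgamation, in the spirit of the Chang–Makkai theorem [12]. The counterexample in (III) uses Tarski's implicit definition of arithmetical truth.

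**Paper overview.** Section 2 introduces the fragments and the tools from logic. Sections 3, 4 and 5 prove (I), (II) and (III), respectively. Section 6 compares the results.

## 2. Preliminaries

### 2.1. Reduced meets and closed formulas

An AAF is a pair $F=\langle A,\to\rangle$ with $A\neq\emptyset$ and ${\to}\subseteq A\times A$. It is *finitary* if every argument has finitely many attackers, and *co-finitary* if every argument attacks finitely many arguments. It is *well-founded* if there is no infinite sequence $a_0\leftarrow a_1\leftarrow\cdots$. We write $\Omega_{fin}$ for the class of finitary AAFs, and $\Omega_{lf}$ ("locally finite") for the class of those that are both finitary and co-finitary.

**Definition 1** ([2]). Let $D$ be an ultrafilter over $I$, and let $E_i\subseteq A$ for $i\in I$. The *reduced meet* of these sets is
$$\bigcap\nolimits_D E_i\triangleq\{a\in A\mid\{i\in I\mid a\in E_i\}\in D\}.$$

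This is the usual ultrafilter limit in the compact product space $2^A$, which gives the following standard fact.

**Lemma 1.** *A set $\Xi\subseteq\wp(A)$ is closed under reduced meets iff it is topologically closed, that is, iff $\Xi$ contains every $E$ that agrees on each finite $Y\subseteq A$ with some $E_Y\in\Xi$.*

*Proof.* On a finite set, $\bigcap_D E_i$ agrees with $E_i$ for all $i$ in some member of $D$. This proves the direction from right to left. Conversely, given $E$ and the sets $E_Y$, take an ultrafilter $D$ over the finite subsets of $A$ that contains $\{Y\mid a\in Y\}$ for each $a$. Then $E=\bigcap_D E_Y$. ∎

As in [2], formulas are first-order, with equality, a binary symbol $Att$ for attack and a unary symbol $P$ for the extension. A *model* is thus a pair $(F,E)$ with $E\subseteq A$. Put
$$[\alpha]_{F,\bar a}\triangleq\{E\subseteq A\mid (F,E)\models\alpha(\bar a)\}.$$
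A set $\Sigma$ of sentences *defines* a semantics $\varepsilon$ on $\Omega$ if $\varepsilon(F)=\bigcap_{\psi\in\Sigma}[\psi]_F$ for all $F\in\Omega$.

**Definition 2.** A formula $\alpha(\bar x)$ is *$\Omega$-closed* if $[\alpha]_{F,\bar a}$ is closed for all $F\in\Omega$ and all $\bar a$. A set $S$ of sentences is

- *sound for $\Omega$* if every member of $S$ is $\Omega$-closed;
- *complete for $\Omega$* if the semantics of every $\Omega$-closed sentence is defined on $\Omega$ by some, possibly infinite, subset of $S$.

### 2.2. Three fragments

A formula is *structural* if $P$ does not occur in it. It is *basic* if it is a Boolean combination of atoms $P(x)$ and structural formulas. Those structural formulas are called its *constituents*.

Following [2], $\exists x\,\alpha(x,\bar y)$ is *$\Omega$-finitary* if the following set is finite for all $F\in\Omega$ and all $\bar a$:
$$W(F,\bar a)\triangleq\{b\mid (F,E)\models\alpha(b,\bar a)\wedge\neg\forall x\,\alpha(x,\bar a)\text{ for some }E\}.$$

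**Definition 3.** Let $\Omega$ be a class of AAFs.

- a. $FS(\Omega)$ is generated from the quantifier-free formulas by prefixing $\forall x$, and by prefixing $\exists x$ whenever the result is $\Omega$-finitary [2, Definition 31].
- b. $FS^+(\Omega)$ is generated in the same way from the basic formulas.
- c. $HC(\Omega)$, the set of *hereditarily closed* formulas, is generated from the basic formulas by forming $\neg\alpha$, $\alpha\wedge\beta$, $\alpha\vee\beta$, $\forall x\,\alpha$ and $\exists x_1\cdots x_k\,\alpha$ whenever the result is $\Omega$-closed.

The side condition in (c) holds automatically for $\wedge$, $\vee$ and $\forall$.

**Lemma 2.** *$FS(\Omega)\subseteq FS^+(\Omega)\subseteq HC(\Omega)$, and all these formulas are $\Omega$-closed.*

*Proof.* Under a fixed assignment, a basic formula depends on only finitely many memberships in $E$, so it is $\Omega$-closed. It remains to consider an $\Omega$-finitary formula $\exists x\,\alpha$ where $\alpha$ is $\Omega$-closed. Fix any $b_0\in A$. Then $[\exists x\,\alpha]_{F,\bar a}$ is the union of the finitely many closed sets $[\alpha]_{F,b\bar a}$ with $b\in W(F,\bar a)\cup\{b_0\}$. ∎

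We write $\mathfrak M+\mathfrak C$ for the disjoint union of two models, and $\omega\mathfrak C$ for the disjoint union of countably infinitely many copies of $\mathfrak C$.

**Lemma 3.** *Let the AAF underlying $\mathfrak N=\mathfrak M+\omega\mathfrak C$ belong to $\Omega$, and let $\psi\in FS^+(\Omega)$ be a sentence. Suppose that each constituent of the basic formula from which $\psi$ is generated has the same truth value in $\mathfrak M$ and $\mathfrak N$ under every assignment into $\mathfrak M$. Then $\mathfrak N\models\psi$ implies $\mathfrak M\models\psi$.*

*Proof.* We prove the implication for all assignments into $\mathfrak M$, by induction on the generation of $\psi$. The basic case and the case of $\forall$ are immediate. Suppose $\mathfrak N\models\exists x\,\alpha(x,\bar a)$. It suffices to find a witness that lies in $\mathfrak M$. This is clear if every argument is a witness. Otherwise the witnesses form a finite set. That set is invariant under permuting the copies of $\mathfrak C$, so it lies in $\mathfrak M$. ∎

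**Example 1.** The sentence $\exists x\,Att(x,x)$ is closed on every class. Let $\mathfrak M$ be one unattacked argument and $\mathfrak C$ one self-attacking argument, with $P$ empty. For $FS(\Omega)$ the constituents can be taken to be atomic. By Lemma 3, no subset of $FS(\Omega)$ defines the semantics of this sentence if $\Omega$ contains all AAFs with at most one attacker per argument. We pass to $FS^+(\Omega)$ to remove this trivial obstacle.

### 2.3. Tools from logic

Distances and balls in a model are taken in the undirected attack graph. We use the following classical results.

- **(T1) Robinson [12].** Suppose that two consistent theories contain the same complete theory in the intersection of their languages. Then their union is consistent.

- **(T2) Gaifman [13].** Every formula $\alpha(\bar x)$ of a finite relational language is equivalent to a Boolean combination of local formulas and local sentences of that language. A *local formula* of radius $r$ has all its quantifiers restricted to the $r$-ball around its free variables. A *local sentence* of radius $r$ has the form
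$$\exists x_1\cdots x_q\Big(\bigwedge_{i<j}\mathrm{dist}(x_i,x_j)>2r\ \wedge\ \bigwedge_i\lambda(x_i)\Big),$$
where $\lambda(x)$ is local of radius $r$.

- **(T3) Davis, Putnam, Robinson and Matiyasevich [14].** From an index of a recursively enumerable $R\subseteq\omega^2$ one can compute a finite system of equations in $z_1,\dots,z_t$ such that $R(p,q)$ holds iff the system has a solution in $\omega$ with $z_1=p$ and $z_2=q$. We may assume that each equation is $z_i=1$, $z_i+z_j=z_h$ or $z_iz_j=z_h$, with $i,j,h$ distinct. To achieve this, name all subterms, and copy unknowns by multiplying them by $1$.

- **(T4) Kleene [15].** Let $W_e$ be the $e$-th recursively enumerable subset of $\omega^2$. The set
$$WF\triangleq\{e\mid\text{there is no }(p_i)_{i<\omega}\text{ with }(p_i,p_{i+1})\in W_e\text{ for all }i\}$$
is $\Pi^1_1$-complete, and hence not $\Sigma^1_1$. The $\Sigma^1_1$ relations are closed under $\wedge$, $\vee$ and number quantifiers. Both truth and falsity of sentences of first-order arithmetic are $\Sigma^1_1$.

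## 3. Elementary classes of AAFs

A class of AAFs is *elementary* if it is axiomatized by a set of structural sentences. Examples are the class of all AAFs and, for each $d$, the class with at most $d$ attackers per argument. Let $U$ be the decidable set of sentences $\forall\bar x\,\beta$ with $\beta$ basic.

**Theorem 1.** *Let $\Omega$ be elementary, and let a set $\Sigma$ of sentences define $\varepsilon$ on $\Omega$. The following are equivalent.*

- *a. $\varepsilon(F)$ is closed under reduced meets for every $F\in\Omega$.*
- *b. $\varepsilon$ is defined on $\Omega$ by a subset of $U$.*
- *c. $\varepsilon$ is defined on $\Omega$ by a set of $FS^+(\Omega)$-sentences.*

*If $\Sigma$ is finite, one sentence suffices in (b).*

*Proof.* The implication $(b\Rightarrow c)$ is trivial, and $(c\Rightarrow a)$ follows from Lemmas 1 and 2.

Assume (a). Let $T$ axiomatize $\Omega$, and let $\Pi$ consist of the members of $U$ implied by $\Sigma$. It suffices to prove $T\cup\Pi\models\Sigma$. The last assertion then follows by compactness, because $U$ is closed under conjunction up to equivalence.

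Let $\mathfrak A_0\models T\cup\Pi$. We build an elementary chain $(\mathfrak A_k)_{k<\omega}$ in growing languages. Given $\mathfrak A_k$, let $\Delta$ be the elementary diagram of its $\{Att\}$-reduct. For a nonempty finite set $Y=\{a_1,\dots,a_q\}$ of its arguments, let $\pi_Y(\bar x)$ be the conjunction of the literals $P(x_i)$ and $\neg P(x_i)$ that hold of $\bar a$.

**Claim.** The theory $\Delta\cup\Sigma\cup\{\pi_Y(\bar a)\}$ is consistent.

Suppose not. Apply compactness and quantify existentially over the constants outside $\bar a$. This gives a structural formula $\theta(\bar x)$, true of $\bar a$, such that $\Sigma\models\forall\bar x(\neg\theta\vee\neg\pi_Y)$. The latter sentence belongs to $\Pi$ but fails in $\mathfrak A_k$, a contradiction.

In the theory of the Claim, rename $P$ to a fresh symbol $P_{k,Y}$. These theories, as $Y$ varies, and the elementary diagram of $\mathfrak A_k$ all contain the complete theory $\Delta$. Any two of them share only the language of $\Delta$. By (T1) and compactness they have a common model, which we take as $\mathfrak A_{k+1}$.

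Let $(F^*,E^*)$ be the $\{Att,P\}$-reduct of the union of the chain. Then $F^*\in\Omega$, and each $P_{k,Y}$ denotes a member of $\varepsilon(F^*)$ that agrees with $E^*$ on $Y$. Every nonempty finite set of arguments occurs as some $Y$. By (a) and Lemma 1, $E^*\in\varepsilon(F^*)$. Since $(F^*,E^*)$ is an elementary extension of $\mathfrak A_0$, we obtain $\mathfrak A_0\models\Sigma$. ∎

An elementary extension of a finitary AAF need not be finitary, so this proof does not apply to $\Omega_{fin}$ or $\Omega_{lf}$. We show next that the conclusion fails there too.

## 4. A lower bound for finitary AAFs

We associate with each index $e$ a sentence $\phi_e$ that is closed whenever $e\in WF$. We then show that a closed sentence which behaves like $\phi_e$ on certain models certifies that $e\in WF$. A sound and complete $\Sigma^1_1$ fragment would supply such certificates for all of $WF$, contradicting (T4).

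### 4.1. The sentences $\phi_e$

Put
$$R_e\triangleq\{(1,2)\}\cup\{(p+3,q+3)\mid(p,q)\in W_e\}.$$
An *$e$-chain* is a finite or infinite sequence $\mathbf p=(p_0,p_1,\dots)$ with at least two terms such that $R_e(p_i,p_{i+1})$ holds for consecutive terms. Its *length* is its number of steps. All terms are positive, there is always a chain of length $1$, and $e\in WF$ iff there is no infinite $e$-chain.

Call an argument *refuted* if it has an unattacked attacker, and let $Ref(x)$ express this. Let $K(y)$ be the set of refuted attackers of $y$. Let $L(d,x,y,z)$ be the structural formula saying that $x,y,z\in K(u)$ for some $u\in K(d)$.

Take the system of equations for $R_e$ given by (T3). The structural formula $\delta_e(c_1,c_2)$ says that there are $c_3,\dots,c_t$ satisfying the following condition for each equation.

- For $z_i=1$: the set $K(c_i)$ is a singleton.
- For $z_i+z_j=z_h$: the sets $K(c_i)$ and $K(c_j)$ are disjoint, and for some $d$ the relation $L(d,x,x,z)$, restricted to $x\in K(c_i)\cup K(c_j)$ and $z\in K(c_h)$, is the graph of a bijection $K(c_i)\cup K(c_j)\to K(c_h)$.
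- For $z_iz_j=z_h$: for some $d$ the relation $L(d,x,y,z)$, restricted to $K(c_i)\times K(c_j)\times K(c_h)$, is the graph of a bijection $K(c_i)\times K(c_j)\to K(c_h)$.

In a finitary AAF all the sets $K(c)$ are finite. Hence
$$F\in\Omega_{fin}\text{ and }F\models\delta_e(a,b)\quad\Longrightarrow\quad R_e(|K(a)|,|K(b)|).\tag{1}$$

Now define
$$\begin{aligned}
\theta_e&\triangleq\forall xy\,\big(Att(y,x)\wedge\neg Ref(x)\wedge\neg Ref(y)\Rightarrow\delta_e(x,y)\big),\\
Stb&\triangleq\forall x\,\big(P(x)\Leftrightarrow\neg\exists y\,(Att(y,x)\wedge P(y))\big),\\
\phi_e&\triangleq\theta_e\wedge Stb\wedge\exists x\,\big(P(x)\wedge\forall y\,\neg Att(x,y)\big).
\end{aligned}$$
The sentence $Stb$ defines Dung's stable semantics.

**Lemma 4.** *If $e\in WF$, then $|[\phi_e]_F|\le1$ for every finitary $F$. In particular, $\phi_e$ is $\Omega_{fin}$-closed.*

*Proof.* Suppose that $F\models\theta_e$ has two distinct stable extensions. Both contain all unattacked arguments, so neither contains a refuted one. If they differ on an argument, then by $Stb$ they differ on one of its attackers. Thus there is an infinite sequence $a_0\leftarrow a_1\leftarrow\cdots$ of unrefuted arguments. By $\theta_e$ and (1), the numbers $|K(a_i)|$ form an infinite $e$-chain, a contradiction. ∎

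### 4.2. AAFs associated with chains

For an $e$-chain $\mathbf p$, construct an AAF $G(\mathbf p)$ in three steps.

1. For each term $p_i$, take a *spine argument* $s_i$ and $p_i$ new arguments attacking it. Add the attacks $s_{i+1}\to s_i$.

2. For each step $(p_i,p_{i+1})$, fix a solution $z_1,\dots,z_t$ of the system with $z_1=p_i$ and $z_2=p_{i+1}$. Put $c_1=s_i$ and $c_2=s_{i+1}$, and let $Z_1$ and $Z_2$ be their sets of non-spine attackers. For $j\ge3$, take a new argument $c_j$ attacked by a set $Z_j$ of $z_j$ new arguments.

   For each sum or product equation, fix a bijection between the corresponding sets that witnesses it, and take a new argument $d$. For each pair or triple in the graph of this bijection, take a new argument that is attacked by its entries and attacks $d$. All choices in this step are made effectively and depend only on $e$ and $(p_i,p_{i+1})$.

3. Give each non-spine argument introduced so far its own new unattacked attacker, called its *guard*.

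The unrefuted arguments are exactly the spine arguments and the guards. The only attacks between them are $s_{i+1}\to s_i$, and only $s_0$ among them attacks nothing. In step 2 we have $K(c_j)=Z_j$, and these sets are pairwise disjoint. Hence $L$ defines the chosen bijections, and $\delta_e(s_i,s_{i+1})$ holds. So every disjoint union of AAFs $G(\mathbf p)$ satisfies $\theta_e$.

Assign *level* $i$ to $s_i$, to its non-spine attackers, to the arguments created for the step $(p_i,p_{i+1})$, and to the guards of all these. Each level is finite, and the levels at the two ends of an attack differ by at most one. Thus $G(\mathbf p)\in\Omega_{lf}$. If $\mathbf p$ is finite, then $G(\mathbf p)$ is finite and acyclic.

For $j\in\{0,1\}$, let $\mathfrak G^j(\mathbf p)$ be the model on $G(\mathbf p)$ in which $P$ consists of the guards and the $s_i$ with $i\equiv j\pmod 2$. If $\mathbf p$ has finite length $k$, put $\mathfrak G(\mathbf p)\triangleq\mathfrak G^{k\bmod 2}(\mathbf p)$. This model satisfies $Stb$, and it accepts $s_0$ iff $k$ is even.

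Let $\mathfrak M_e$ be the disjoint union of the models $\omega\mathfrak G(\mathbf p)$ over all finite $e$-chains $\mathbf p$ of odd length.

**Definition 4.** A sentence $\psi$ *separates* $e$ if $\mathfrak M_e\not\models\psi$, while $\mathfrak M_e+\mathfrak G(\mathbf p)\models\psi$ for every finite $e$-chain $\mathbf p$ of even length.

By the observations above, $\phi_e$ separates $e$ for every $e$. The AAFs in Definition 4 are well-founded and belong to $\Omega_{lf}$.

**Lemma 5.** *If an $\Omega_{lf}$-closed sentence separates $e$, then $e\in WF$.*

*Proof.* Let $\psi$ separate $e$, and let $\mathbf p$ be an infinite $e$-chain. We show that $\psi$ is not $\Omega_{lf}$-closed. By (T2), $\psi$ is equivalent to a Boolean combination of local sentences of radius at most some $r\geq1$. Fix an even $k>3r$, and put
$$\mathfrak M\triangleq\mathfrak M_e,\qquad\mathfrak B^j\triangleq\mathfrak G^j(\mathbf p),\qquad\mathfrak C\triangleq\mathfrak G(p_0,\dots,p_k),\qquad\mathfrak N\triangleq\mathfrak M+\omega\mathfrak B^1.$$

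**Claim 1.** Let $a$ be an argument of $\mathfrak B^1$, or an argument of level greater than $r$ in $\mathfrak B^0$ or $\mathfrak C$. Then the $r$-ball around $a$, with its centre marked, is isomorphic to such a ball in $\mathfrak M$.

If $a$ has level $i$, its ball lies within the levels from $i-r$ to $i+r$. In each case, the ball is therefore contained in an induced submodel isomorphic to the following one:

- for $\mathfrak B^1$, the model $\mathfrak G(p_0,\dots,p_{k'})$ with $k'>i+r$ odd;
- for $\mathfrak B^0$, the model $\mathfrak G(p_1,\dots,p_{k'})$ with $k'>i+r$ even;
- for $\mathfrak C$, the model $\mathfrak G(p_1,\dots,p_k)$.

The interpretations of $P$ match because the last spine argument is accepted in each case. All three chains have odd length, so these models are components of $\mathfrak M$. This proves Claim 1.

**Claim 2.** Every local sentence $\beta$ of radius at most $r$ has the same truth value in $\mathfrak M$ and $\mathfrak N$. It also has the same truth value in $\mathfrak M+\mathfrak C$ and $\mathfrak N+\mathfrak B^0$.

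Let $\lambda(x)$ be the local formula of $\beta$.

*Case 1: some argument of $\mathfrak M$ satisfies $\lambda$.* Then $\lambda$ is satisfied in infinitely many components of $\mathfrak M$. So $\beta$ holds in all four models.

*Case 2: no argument of $\mathfrak M$ satisfies $\lambda$.* By Claim 1, $\beta$ fails in both $\mathfrak M$ and $\mathfrak N$. In the other two models, $\lambda$ can hold only at arguments of level at most $r$ in $\mathfrak C$ and in $\mathfrak B^0$, respectively. Since $k>3r$, the models $\mathfrak C$ and $\mathfrak B^0$ coincide on the levels up to $3r$. These levels contain the $r$-balls of all such arguments and all paths of length at most $2r$ starting from them. Hence $\beta$ has the same truth value in the two models. This proves Claim 2.

Since $\psi$ separates $e$, Claim 2 yields
$$\mathfrak N\not\models\psi\qquad\text{and}\qquad\mathfrak N+\mathfrak B^0\models\psi.$$
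Write $\mathfrak N=(F,E)$, so that $F\in\Omega_{lf}$. Obtain $E_i$ from $E$ by changing the $i$-th copy of $\mathfrak B^1$ into a copy of $\mathfrak B^0$. Then $(F,E_i)\cong\mathfrak N+\mathfrak B^0$, and thus $E_i\in[\psi]_F$ for all $i<\omega$. Each argument changes its status for at most one $i$. Consequently, for any nonprincipal ultrafilter $D$ over $\omega$,
$$\bigcap\nolimits_D E_i=E\notin[\psi]_F.\qquad∎$$

### 4.3. The lower bound and its optimality

**Theorem 2.** *Let $S$ be a $\Sigma^1_1$ set of sentences that is sound for $\Omega_{lf}$. There is a sentence $\phi$ such that*

- *a. $\phi$ has at most one extension on each finitary AAF, and so is $\Omega_{fin}$-closed;*
- *b. no subset of $S$ defines the semantics of $\phi$, even on the well-founded members of $\Omega_{lf}$.*

*Hence, if $\Omega_{lf}\subseteq\Omega\subseteq\Omega_{fin}$, no $\Sigma^1_1$ set of sentences is sound and complete for $\Omega$. In particular, no recursively enumerable set is.*

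*Proof.* Put
$$C\triangleq\{e\mid\text{some }\psi\in S\text{ separates }e\}.$$
By Lemma 5, $C\subseteq WF$.

The models in Definition 4 have computable presentations, obtained effectively from $e$ and $\mathbf p$. Indeed, we can enumerate the chains of odd length with infinite repetition and list their finite models side by side. Satisfaction in these models therefore reduces to truth in first-order arithmetic. By (T4), the relation "$\psi$ separates $e$" is $\Sigma^1_1$, and so is $C$.

Since $WF$ is not $\Sigma^1_1$, there is some $e\in WF\setminus C$. Take $\phi\triangleq\phi_e$. Clause (a) is Lemma 4. Suppose that $\Sigma\subseteq S$ contradicts (b). As $\mathfrak M_e\not\models\phi_e$, some $\psi\in\Sigma$ fails in $\mathfrak M_e$. This $\psi$ holds in $\mathfrak M_e+\mathfrak G(\mathbf p)$ for every finite chain $\mathbf p$ of even length, because $\phi_e$ does. Thus $\psi$ separates $e$, contradicting $e\notin C$. ∎

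The set of all $\Omega$-closed sentences is trivially sound and complete. The next result therefore shows that $\Sigma^1_1$ cannot be replaced by $\Pi^1_1$ in Theorem 2.

**Corollary 1.** *For $\Omega\in\{\Omega_{lf},\Omega_{fin}\}$, the set of $\Omega$-closed sentences is $\Pi^1_1$-complete.*

*Proof.* By Lemmas 4 and 5, $e\in WF$ iff $\phi_e$ is $\Omega$-closed. This gives hardness.

For the upper bound, suppose that $F\in\Omega$ and $E\notin[\psi]_F$, while $E$ agrees on each finite $Y$ with some $E_Y\in[\psi]_F$. Closing under Skolem functions in $\omega$ rounds gives a countable set $A_0$ that induces elementary submodels of $(F,E)$ and of every $(F,E_Y)$ with $Y\subseteq A_0$ finite. The AAF induced on $A_0$ belongs to $\Omega$ and again witnesses that $\psi$ is not closed. It is necessarily infinite.

Thus $\psi$ is not $\Omega$-closed iff there exist $F\in\Omega$ with domain $\omega$, a set $E\notin[\psi]_F$, and sets $E_i\in[\psi]_F$ agreeing with $E$ below $i$ for each $i<\omega$. This is a $\Sigma^1_1$ condition. ∎

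Membership in $FS^+(\Omega)$ involves a semantic condition, so Theorem 2 does not directly apply to it. A concrete $\phi_e$ nevertheless escapes this fragment.

**Proposition 1.** *If $\Omega_{lf}\subseteq\Omega\subseteq\Omega_{fin}$, then the $FS^+(\Omega)$-sentences are not complete for $\Omega$.*

*Proof.* Choose $e$ with $W_e=\{(p+1,p)\mid p<\omega\}$. Then $e\in WF$, so $\phi_e$ is $\Omega$-closed, and there are $e$-chains of every positive finite length. Suppose that $\Sigma\subseteq FS^+(\Omega)$ defines the semantics of $\phi_e$, and take $\psi\in\Sigma$ false in $\mathfrak M_e$.

Apply (T2) in the language $\{Att\}$ to the constituents of $\psi$, and let $r$ bound the radii. Put $\mathfrak C\triangleq\mathfrak G(p_0,\dots,p_k)$ for a chain of even length $k>2r+1$. The model $\mathfrak N\triangleq\mathfrak M_e+\omega\mathfrak C$ satisfies $\phi_e$, and hence $\psi$.

Disregard $P$. An $r$-ball of $\mathfrak C$ lies in $G(p_0,\dots,p_{k-1})$ if its centre has level at most $r$, and in $G(p_1,\dots,p_k)$ otherwise. Both AAFs occur infinitely often in $\mathfrak M_e$. So $\mathfrak M_e$ and $\mathfrak N$ satisfy the same structural local sentences of radius at most $r$. They also agree on local formulas under assignments into $\mathfrak M_e$. Lemma 3 now gives $\mathfrak M_e\models\psi$, a contradiction. ∎

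## 5. Hereditarily closed formulas

We now give up effectivity and ask whether $HC(\Omega)$ is complete. The answer depends on co-finitariness.

### 5.1. Finitary and co-finitary AAFs

**Theorem 3.** *Every $\Omega_{lf}$-closed sentence is logically equivalent to a sentence in $HC(\Omega_{lf})$.*

*Proof.* Balls are finite in every member of $\Omega_{lf}$, and distance conditions are structural. A local formula is built from basic formulas by Boolean connectives and quantifiers restricted to balls. Under a fixed assignment, each stage of this construction depends on only finitely many memberships in $E$, and so is closed. Hence, for each local sentence $\exists\bar x\,\mu$, the formulas $\mu$, $\neg\mu$ and $\forall\bar x\,\neg\mu$ belong to $HC(\Omega_{lf})$.

Let $\psi$ be $\Omega_{lf}$-closed. By (T2), it is equivalent to a disjunction of conjunctions of sentences $\exists\bar x\,\mu$ and $\forall\bar x\,\neg\mu$. Rename variables and move the outer existential blocks to the front. This gives an equivalent sentence $\exists\bar z\,\gamma$ with $\gamma\in HC(\Omega_{lf})$. It is $\Omega_{lf}$-closed because $\psi$ is, and so it belongs to $HC(\Omega_{lf})$. ∎

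### 5.2. Finitary AAFs

Let $V_\omega$ be the set of hereditarily finite sets, with $\omega\subseteq V_\omega$ as usual. For $X\subseteq\omega$, the AAF $F_X$ has the arguments
$$V_\omega\cup\{u_x\mid x\in V_\omega\}\cup\{v_k\mid k<\omega\},$$
where the $u_x$ and $v_k$ are new. Its attacks are $x\to y$ for $x\in y\in V_\omega$, $u_x\to x$ for $x\in V_\omega$, and $v_k\to k$ for $k\in X$. Each $F_X$ is finitary and well-founded.

Code the arguments computably by the natural numbers, giving $u_0$ the code $0$. For a finite binary string $s$, let $O_s$ be the clopen set of all $E$ whose characteristic sequence begins with $s$. A relation between $X$ and natural numbers is *arithmetical* if one first-order formula defines it in all the structures $(\omega,+,\cdot,X)$. The attack relation of $F_X$ is arithmetical.

**Lemma 6.** *For each $\alpha(\bar x)\in HC(\Omega_{fin})$, the following relation is arithmetical:*
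$$Q_\alpha(X,\bar a,s)\iff O_s\cap[\alpha]_{F_X,\bar a}\neq\emptyset.$$

*Proof.* We use induction on the generation of $\alpha$.

*Case 1: $\alpha$ is basic.* Then $Q_\alpha$ holds iff some string $t\supseteq s$, defined on all of $\bar a$, makes $\alpha(\bar a)$ true when $P(a)$ is read as $t(a)=1$. The structural constituents are arithmetical.

*Case 2: $\alpha$ is $\beta\vee\gamma$ or $\exists\bar y\,\beta$.* Then $Q_\alpha$ is $Q_\beta\vee Q_\gamma$ or $\exists\bar b\,Q_\beta(X,\bar a\bar b,s)$, respectively.

*Case 3: $\alpha$ is $\neg\beta$.* Since $[\beta]_{F_X,\bar a}$ is closed, $Q_\alpha(X,\bar a,s)$ holds iff $Q_\beta(X,\bar a,t)$ fails for some $t\supseteq s$.

*Case 4: $\alpha$ is $\forall y\,\beta$ or $\beta\wedge\gamma$.* For the universal quantifier, we claim that $Q_\alpha(X,\bar a,s)$ is equivalent to
$$\forall k\ge|s|\ \exists t\supseteq s\ \big(|t|=k\wedge\forall b\,Q_\beta(X,\bar ab,t)\big).$$
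Necessity is clear. Conversely, the strings $t$ satisfying $\forall b\,Q_\beta(X,\bar ab,t)$ form a tree. By König's lemma, this tree has a branch $E\in O_s$. For every $b$, each neighbourhood of $E$ meets the closed set $[\beta]_{F_X,\bar ab}$, so $E$ belongs to that set. Conjunction is treated in the same way, using $Q_\beta\wedge Q_\gamma$. ∎

For $X\subseteq\omega$, let $Th(X)$ be the set of Gödel numbers of the sentences true in $(\omega,+,\cdot,X)$. We include numerals in the language and assume that $0$ is not a Gödel number. Put
$$H(X)\triangleq\begin{cases}Th(X)\cup\{0\}&\text{if }X\cap Th(X)=\emptyset,\\ Th(X)&\text{otherwise.}\end{cases}$$
There is a first-order sentence $\tau$ such that
$$(\omega,+,\cdot,X,Y)\models\tau\iff Y=H(X).\tag{2}$$
It states that $Y\setminus\{0\}$ is a set of sentence numbers obeying Tarski's truth clauses, and that $0\in Y$ iff $X$ is disjoint from $Y\setminus\{0\}$. By induction on sentences, the truth clauses have the unique solution $Th(X)$.

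**Theorem 4.** *There is a sentence $\phi^*$ such that*

- *a. on every finitary AAF, $\phi^*$ has exactly one extension, and this extension consists of unattacked arguments;*
- *b. no set of $HC(\Omega_{fin})$-sentences defines the semantics of $\phi^*$, even on the well-founded finitary AAFs.*

*In particular, $\phi^*$ is $\Omega_{fin}$-closed, its extension on each finitary AAF is admissible, and the $HC(\Omega_{fin})$-sentences are not complete for $\Omega_{fin}$.*

*Proof.* (a) Regard the attacked arguments as sets, with attacks among them as membership. Let $\chi$ be the structural sentence stating the following.

1. Sets with the same members are equal.
2. There is an empty set, and $x\cup\{y\}$ exists for all sets $x$ and $y$.
3. Every set is a member of a transitive set.
4. Every nonempty set has a member disjoint from it.
5. Every set has an unattacked attacker, and every unattacked argument attacks at most one argument.

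Each $F_X$ satisfies $\chi$.

**Claim.** In a finitary model of $\chi$, the sets form a copy of $(V_\omega,\in)$.

Every set has finitely many members. By condition 3, an infinite descending membership sequence would stay inside a finite set and so contain a cycle. By condition 2, the elements of that cycle form a set, contradicting condition 4. Membership is thus well-founded and extensional. Its Mostowski collapse consists of hereditarily finite sets, and by condition 2 it contains all of them. This proves the Claim.

The set $\omega$ of finite ordinals, with its addition and multiplication, is definable in $(V_\omega,\in)$ without parameters. In a finitary model of $\chi$, let $X$ be the set of finite ordinals with at least two unattacked attackers. Let $Y$ be the set of arguments attacked by a member of $P$. Both are definable, so some sentence $\gamma$ expresses that

- $Y\subseteq\omega$;
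- $P$ is the set of all unattacked attackers of members of $Y$;
- $(\omega,+,\cdot,X,Y)\models\tau$.

Put
$$\phi^*\triangleq(\chi\wedge\gamma)\vee(\neg\chi\wedge\forall x\,\neg P(x)).$$
If a finitary $F$ fails $\chi$, its only extension is $\emptyset$. Otherwise, by (2) and condition 5, its only extension is the set of unattacked attackers of members of $H(X)$.

(b) Let $E_X$ be the extension of $F_X$ under $\phi^*$. By construction,
$$u_0\in E_X\iff X\cap Th(X)=\emptyset.\tag{3}$$

Suppose that $\Sigma\subseteq HC(\Omega_{fin})$ satisfies $\bigcap_{\psi\in\Sigma}[\psi]_{F_X}=\{E_X\}$ for every $X$. Then $u_0\in E_X$ iff this intersection is disjoint from $O_{\langle0\rangle}$. By compactness of $2^\omega$, this happens iff $Q_\psi(X,\langle0\rangle)$ fails for some finite conjunction $\psi$ of members of $\Sigma$.

Each such conjunction belongs to $HC(\Omega_{fin})$. By Lemma 6, the failure of $Q_\psi(X,\langle0\rangle)$ is expressed by an arithmetical sentence $\sigma_\psi$ that does not depend on $X$. Let $J$ be the set of Gödel numbers of these sentences. For every $X$ we obtain
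$$u_0\in E_X\iff J\cap Th(X)\neq\emptyset.\tag{4}$$
At $X=J$, the equivalences (3) and (4) contradict each other. ∎

## 6. Summarization, discussion and future work

Table 1 records how far the sufficient condition of [2] can be improved to a characterization.

**Table 1.** Fragments capturing closure under reduced meets.

| Class $\Omega$ | Is $FS^+(\Omega)$ complete? | Is some $\Sigma^1_1$ set sound and complete? | Is $HC(\Omega)$ complete? |
|---|---|---|---|
| Elementary, e.g. at most $d$ attackers | Yes (Theorem 1) | Yes, a decidable one (Theorem 1) | Yes (Theorem 1, Lemma 2) |
| Finitary and co-finitary | No (Proposition 1) | No (Theorem 2) | Yes (Theorem 3) |
| Finitary | No (Proposition 1) | No (Theorem 2) | No (Theorem 4) |

The two lower bounds have different sources. Theorem 2 uses finite but unbounded numbers of attackers, which let a first-order condition force attack sequences to terminate. Theorem 4 also needs arguments with infinitely many targets, which let a single AAF carry all of arithmetic. Neither result affects the validity of the metatheorems in [2]. They show that, on finitary AAFs, the versions assuming closure cover strictly more first-order semantics than the versions assuming definability in $FS(\Omega)$ or in any sound effective fragment.

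Two questions remain open. First, Theorem 3 concerns single sentences, and we do not know whether it extends to closed semantics defined by infinitely many sentences that are not individually closed. Second, Theorem 2 relies on attack graphs rich enough to encode multiplication. It would be interesting to determine which graph-theoretic subclasses of $\Omega_{lf}$, such as the planar AAFs, admit an effective syntax.
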